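\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\PW}{\mathsf{P}_W}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
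\renewcommand{\Re}{\operatorname{Re}}

\title{Quantum score matching at every temperature,\\ with applications to predicting dynamics from thermal states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum score matching fits a Gibbs state without evaluating its partition function. Its global training guarantee, due to Dong and Leng, requires high temperature and bounded interaction degree, and at low temperature the Hamiltonian coefficients can take exponentially many copies to learn. We show that training faces no such barrier, and that the trained model predicts dynamics. The data are copies of the Gibbs state, at known inverse temperature $\beta$, of a combination of $m$ known $n$-qubit Pauli strings with unknown coefficients in $[-1,1]$. With no assumption of locality, a gap, or mixing, a quantum algorithm makes the expected score-matching loss at most $\varepsilon$ in time polynomial in $n$, $m$, $\beta$, $1/\varepsilon$ and the size of the Pauli frame.

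The same algorithm, with no access to the true time evolution, learns to reproduce the final state of a prescribed experiment from one further copy. Suppose the experiment has $q$ interventions and $r$ clean probe qubits, and the work done up to each stage exceeds $W$ with probability at most $\eta$. Then expected trace distance $\varepsilon+4q\sqrt\eta$ is reached in time $(2^re^{\beta W})^2$ times a polynomial in the problem size, the duration, $\beta^{\pm1}$ and $1/\varepsilon$. In the worst case $\Omega(2^re^{\beta W})$ copies are necessary. Finally, for $k$-local Hamiltonians of bounded strength per qubit and arbitrary degree, we recover the coefficients from $n^{\cO(k)}(2+\beta)^{\cO_k(1+\beta)}/(\beta\varepsilon)^2$ copies, with polynomial time per copy.
\end{abstract}

\tableofcontents

\section{Introduction}

Score matching learns a probability model by comparing logarithmic derivatives, in which the partition function cancels~\cite{hyv05}. For a classical exponential family the loss is a convex quadratic function of the parameters. It can be minimized efficiently however strong the interactions are, and however hard the model is to sample. Whether the minimizer determines the parameters is a separate, statistical question.

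Dong and Leng~\cite{DL} carried this principle over to density operators. They defined a loss through symmetric logarithmic derivatives, showed how to measure it on copies of an unknown state, and obtained sample-optimal learning of bounded-degree Hamiltonians at high temperature. The quantum score is nonlinear in the Hamiltonian, however, and their convergence proof is an expansion around infinite temperature. For a closely related loss, Shukla, Jayakumar and Lokhov~\cite{SJL} found spurious local minima and proved convergence near the target. Can quantum score matching be trained globally at low temperature? If so, what does the trained model tell us about the system?

The second question matters because the usual answer, the coefficients, is unavailable. There are now strong results on recovering coefficients from Gibbs states. They cover sample complexity~\cite{AAKS}, high temperature~\cite{HKT,LTW}, bounded degree at fixed temperature~\cite{BLMT,Nar}, lattices~\cite{CAN,Ber,Yang,KG}, and the SYK model~\cite{AACH,SZ}. But recovering even one coefficient can require $e^{\Omega(\beta)}$ copies~\cite{HKT,DL}, since an unpopulated energy level leaves no trace in the data. A main reason to learn a Hamiltonian is to predict how the system evolves when disturbed. Recovering all coefficients and then simulating therefore gives no polynomial worst-case guarantee once $\beta\gg\log n$.

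In this paper we prove that the loss of Dong and Leng can be minimized globally in time polynomial in $\beta$, for every Pauli model that contains the data. We then let the directions along which scores are matched follow the time evolution of the current model. This yields a Hamiltonian that predicts the true dynamics even when its coefficients are wrong. The exponential cost of prediction is governed by the work that the experiment does, measured in units of the temperature, and we show that such a cost is unavoidable.

\subsection{Summary of main theoretical results}

Throughout, the data are independent copies of $\sigma\propto e^{-\beta H(\theta^*)}$, where $H(\theta)=\sum_{j=1}^m\theta_jP_j$. The Pauli strings $P_j$ and $\beta>0$ are known, and $\theta^*\in[-1,1]^m$ is unknown. The strings may have any weight. The learner is a quantum computer that measures one copy at a time. The notation $\widetilde\cO$ hides powers of $\log(2+\beta m)$, and copy counts are rounded up.

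\begin{theorem}[Global training, informal]
For any frame of Pauli strings indexed by $\cA$, an algorithm using $\widetilde\cO(|\cA|^2\beta^2m^3/\varepsilon^2)$ copies and polynomial time returns $\widehat\theta$ whose score-matching loss satisfies $\EE J_Q(\widehat\theta)\le\varepsilon$.
\end{theorem}

The formal statement is Theorem~\ref{thm:global}. Our main result concerns experiments. An experiment starts from $\sigma$ and $r$ probe qubits in a pure state. It applies $q$ known circuits to the system and probe, separated by free evolution under the unknown Hamiltonian for a total time $T$. The learner never runs the experiment.

\begin{theorem}[Prediction at a cost set by work, informal]
Suppose that, after each intervention, the total work done exceeds $W$ with probability at most $\eta$. From
\begin{equation}
N_{\rm copy}=\widetilde\cO\left(\bigl(2^re^{\beta W}\bigr)^2\,\frac{\beta^2m^3(q+T/\beta)^4}{\varepsilon^8}\right)
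\end{equation}
copies, with polynomial time per copy, one can learn a Hamiltonian with which a simulation on one more copy reproduces the joint final state of system and probe. The expected trace distance is at most $\varepsilon+4q\sqrt\eta$. There are instances with $\eta=0$ on which every method needs $\Omega(2^re^{\beta W})$ copies.
\end{theorem}

The formal statements are Theorems~\ref{thm:predict} and~\ref{thm:lower}. The exponent is $\beta(W+r\beta^{-1}\log2)$, the work plus the Landauer cost of the clean qubits. Experiments of polynomial size and duration with $\beta W+r=\cO(\log n)$ are thus predicted in polynomial time, even when $\beta$ is polynomially large.

For two-point functions no hypothesis on work is needed (Theorem~\ref{thm:spectral}).

\begin{theorem}[Spectral functions, informal]
Let $A$ be a Pauli string and $0<\gamma\le1/\beta$. In time $\poly(n,m,\beta^{\pm1},1/\gamma,1/\varepsilon)$ one can learn a model that predicts the spectral functions of $A$ at resolution $\gamma$, with expected error at most $(1+e^{\beta\omega})\varepsilon$ at absorbed energy $\omega$.
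\end{theorem}

This covers the whole emission spectrum, and the absorption spectrum up to a logarithmic multiple of the temperature. Under a locality assumption the method also recovers coefficients (Theorem~\ref{thm:coeff}).

\begin{theorem}[Learning without a degree bound, informal]
Suppose each $P_j$ has weight at most $k$, and the coefficients of the terms acting on any one qubit have absolute sum at most $1$. Then $n^{\cO(k)}(2+\beta)^{\cO_k(1+\beta)}/(\beta\varepsilon)^2$ copies, with time polynomial in $n^k$ and $\beta$ per copy, give $\EE\|\widehat\theta-\theta^*\|_2^2\le\varepsilon^2$.
\end{theorem}

\paragraph{Closest earlier work.}
Our update measures how the data drift under a Gibbs sampler for the current model. This idea is not ours. Classically it is contrastive divergence~\cite{Hin}, which Hyv\"arinen related to score matching~\cite{hyv07}. Replacing the gradient of a nonconvex squared loss by such a field also underlies the GLMtron and the Sparsitron~\cite{KKKS,KM}. In the quantum setting it is the stationarity test of Bergamaschi~\cite{Ber}, which Yang~\cite{Yang} combined with stochastic gradient descent to learn lattice Hamiltonians at cost $e^{\cO(\beta)}$.

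Our sampler is of the detailed-balance type developed in Refs.~\cite{CKG,DLL}. Its entropy production is nonnegative by Spohn's inequality~\cite{Spohn}. Quantitative lower bounds on entropy production were given by Bergamaschi, Chen and Vazirani~\cite{BCV} through approximate detailed balance, and by Gao and Wang~\cite{GW} through a Dirichlet form. Theorem~\ref{thm:diss} is of the same kind, and its proof is an infinitesimal version of the strip interpolation of Ref.~\cite{JRSWW}. Training along the learner's own trajectory is familiar from imitation learning~\cite{RGB}, and sample sizes exponential in work are familiar from free-energy estimation~\cite{Jar}. What is new, to our knowledge, is the control of the score-matching loss and of long-time dynamics by entropy production, together with the four theorems above.

\section{Quantum score matching at every temperature}

\subsection{Symmetric scores and the learning model}

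Let $P_1,\dots,P_m$ be distinct nonidentity Pauli strings on $n$ qubits. The parameter set is $\Theta=[-1,1]^m$, except in Section~\ref{sec:coeff}, and $\theta^*\in\Theta$. Write $H^*=H(\theta^*)$ and
\[
K=\beta H(\theta),\qquad K_*=\beta H^*,\qquad V=K-K_*,\qquad
\rho=\frac{e^{-K}}{\Tr e^{-K}},\qquad \sigma=\frac{e^{-K_*}}{\Tr e^{-K_*}}.
\]
With $\ad_K=[K,\cdot\,]$, the maps $\tau^\theta_s=e^{\I s\ad_K}$ and $\tau^*_s=e^{\I s\ad_{K_*}}$ are the model and true Heisenberg evolutions for time $\beta s$. For a matrix $X$, we write $\|X\|$ for the operator norm, $\|X\|_2$ for the Hilbert--Schmidt norm, and
\[
\Re X=\tfrac12(X+X^\dagger),\qquad \|X\|_\sigma=\|X\sqrt\sigma\|_2 .
\]
The last norm is invariant under $\tau^*_s$. On Hermitian matrices it is the norm used in Ref.~\cite{DL}.

\begin{definition}[Symmetric score and loss~\cite{DL}]
For Hermitian $A$, the score $S_A(\theta)$ is the Hermitian solution of $-\I[A,\rho]=\frac12\{\rho,S_A(\theta)\}$. The loss of a frame $\{A_a\}_{a\in\cA}$ is
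\[
J_Q(\theta)=\frac12\sum_{a\in\cA}\|S_{A_a}(\theta)-S_{A_a}(\theta^*)\|_\sigma^2 .
\]
\end{definition}

In an eigenbasis of $\rho$ one finds $S_A(\theta)=-2\I\tanh(\ad_K/2)(A)$. The global minimum of $J_Q$ is $J_Q(\theta^*)=0$.

\subsection{A descent direction built from the score}

For Hermitian $A$, define the $\theta$-dependent operators
\begin{equation}\label{eq:BCM}
B_A=A-\tfrac\I2S_A(\theta),\qquad C_A=\sech(\ad_K/2)(A),\qquad
M_A=\bigl(1-\tanh(\ad_K/4)\bigr)\bigl(B_A^\dagger B_A+C_A^2\bigr).
\end{equation}
At $\theta=\theta^*$, the operator $C_A$ is the one in the identifiability criterion of Ref.~\cite{DL}. We use $B_A$ and $C_A$ as the jump operators of a Heisenberg-picture Lindbladian,
\[
\sL_A(O)=B_A^\dagger OB_A+C_AOC_A-\tfrac12\bigl(M_A^\dagger O+OM_A\bigr).
\]

\begin{definition}[Drift and dissipation]
The drift $F_A(\theta)\in\RR^m$ has coordinates $-\Tr(\sigma\sL_A(P_j))$. The dissipation is
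\begin{equation}\label{eq:D}
\D_A(\theta)=\beta\,\langle F_A(\theta),\theta-\theta^*\rangle=-\Tr\bigl(\sigma\sL_A(V)\bigr).
\end{equation}
\end{definition}

The drift can be measured on the data. The dissipation is the rate at which a step against the drift approaches $\theta^*$. The next theorem shows that this rate is large whenever the model has the wrong score, or evolves $B_A$ incorrectly.

\begin{theorem}[Dissipation bounds]\label{thm:diss}
For every $\theta$ and every Hermitian $A$,
\begin{align}
\frac12\|S_A(\theta)-S_A(\theta^*)\|_\sigma^2&\le\frac4\pi\,\D_A(\theta),\label{eq:static}\\
\int_\RR\frac{\|(\tau^\theta_s-\tau^*_s)(B_A)\|_\sigma^2}{\sinh^2\pi s}\ud s&\le\frac2\pi\,\D_A(\theta).\label{eq:dynamic}
\end{align}
\end{theorem}

The constants do not depend on the dimension, the temperature, or $\|\theta-\theta^*\|_2$. The proof is in Appendix~\ref{app:diss}.

\subsection{Drift estimation and training}

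We allow the frame to change during training. A \emph{frame rule} is a procedure that, given $\theta$, samples a circuit for a unitary $U$. Its \emph{risk} is
\[
\cR(\theta)=\EE_U\,\D_{\Re U}(\theta)\ge0 .
\]
A fixed Pauli frame corresponds to choosing $U$ uniformly among the $A_a$. Put
\[
\ell=2\bigl(3+\log(1+\beta m)\bigr)^3,\qquad \kappa_N=\frac{\beta\,\ell\,m^{3/2}}{\sqrt N}.
\]

\paragraph{Algorithm.} Start from $\theta_1=0$. For $t=1,\dots,N$:
\begin{enumerate}
\item Draw $U$ from the frame rule at $\theta_t$, and draw $j$ uniformly from $\{1,\dots,m\}$.
\item Run the Hadamard test of Appendix~\ref{app:train} on a fresh copy of $\sigma$. Its outcome $y\in\{\pm1\}$ has mean $\ell^{-1}\Tr(\sigma\sL_{\Re U}(P_j))$.
\item Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\alpha_t\,m\ell y\,e_j$ onto $\Theta$, where $e_j$ is the $j$th coordinate vector.
\end{enumerate}

\begin{proposition}[Convergence]\label{prop:train}
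The following hold for every frame rule.
\begin{enumerate}
\item[(a)] Take $\alpha_t=1/(\ell\sqrt{mN})$, and let $\widehat\theta$ be uniform among $\theta_1,\dots,\theta_N$. Then $\EE\,\cR(\widehat\theta)\le\kappa_N$.
\item[(b)] Suppose $\cR(\theta)\ge\mu\beta^2\|\theta-\theta^*\|_2^2$ on $\Theta$, and take $\alpha_t=1/(\mu\beta(t+1))$. Then $\EE\|\theta_{N+1}-\theta^*\|_2^2\le(m\ell)^2/(\mu^2\beta^2N)$.
\end{enumerate}
\end{proposition}

\begin{remark}[Running time]\label{rem:time}
We count quantum gates, and treat classical real arithmetic and sampling from explicit one-dimensional densities as elementary. All bounds below are stated for exact evolutions under the known model $H(\theta_t)$. Appendix~\ref{app:train} shows that a gate-level implementation changes the law of the output by at most $\delta$ in total variation. It uses two controlled applications of $U^{\pm1}$ and $\poly(n,m,\beta,\log(N/\delta))$ further gates per copy. All our error measures are polynomially bounded, so an inverse-polynomial $\delta$ preserves each guarantee up to a factor of two in $\varepsilon$.
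\end{remark}

\begin{theorem}[Global training]\label{thm:global}
For every Pauli frame and every $\beta>0$, the output in Proposition~\ref{prop:train}(a) satisfies $\EE J_Q(\widehat\theta)\le\frac4\pi|\cA|\kappa_N$.
\end{theorem}
\begin{proof}
Summing \eqref{eq:static} over the frame gives $J_Q\le\frac4\pi|\cA|\cR$.
\end{proof}

The algorithm does not follow $\nabla J_Q$, and the theorem makes no claim about the local minima of $J_Q$.

\section{Predicting dynamics from thermal states}

\subsection{Frames that follow the model}

Inequality~\eqref{eq:dynamic} is useful only for times of order $\beta$. To reach longer times, we match scores along the trajectory of $A$ under the current model. For $s\in\RR$, set
\[
d_s=\lfloor2|s|\rfloor+1,\qquad A_l=\tau^\theta_{ls/d_s}(A),\qquad
\Sigma(A,s)=\sum_{l=0}^{d_s}\sqrt{\D_{A_l}(\theta)} .
\]
Let $E_i$ be the eigenvalues of $H^*$. For $W\ge0$, let $\PW$ be the map that keeps the entries $X_{ij}$ with $E_i-E_j\le W$, in an eigenbasis of $H^*$, and deletes the others. It is an orthogonal projection for the Hilbert--Schmidt inner product.

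\begin{lemma}[Propagation]\label{lem:prop}
For all Hermitian $A$, all $s\in\RR$ and all $W\ge0$,
\begin{align}
\|\tau^\theta_s(B_A(\theta))-\tau^*_s(B_A(\theta^*))\|_\sigma&\le6\,\Sigma(A,s),\label{eq:prop1}\\
\bigl\|\PW\bigl((\tau^\theta_s-\tau^*_s)(A)\sqrt\sigma\bigr)\bigr\|_2&\le6\,e^{\beta W/2}\,\Sigma(A,s).\label{eq:prop2}
\end{align}
\end{lemma}

This lemma and the next two theorems are proved in Appendix~\ref{app:predict}.

\subsection{Spectral functions}

Fix a Pauli string $A$ and a resolution $0<\gamma\le1/\beta$. Let $t$ be a centered Gaussian variable of variance $\gamma^{-2}$, and define
\[
\cS_\theta(O,\omega)=\EE_t\,e^{-\I\omega t}\Tr\bigl(\sigma\,O\,e^{\I tH(\theta)}Ae^{-\I tH(\theta)}\bigr).
\]
At $\theta^*$ this is the equilibrium spectral function of $O$ and $A$ at absorbed energy $\omega$, broadened by a Gaussian of width $\gamma$ and height one. For known $\theta$ and a Pauli string $O$, it can be estimated by Hadamard tests on copies of $\sigma$.

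\begin{theorem}[Spectral prediction]\label{thm:spectral}
Use the following frame rule: draw $s=t/\beta$, draw $l$ uniformly from $\{0,\dots,d_s\}$, and return $U=A_l$. The output in Proposition~\ref{prop:train}(a) satisfies
\[
\EE\,\sup_{\|O\|\le1,\ \omega\in\RR}\frac{|\cS_{\widehat\theta}(O,\omega)-\cS_{\theta^*}(O,\omega)|}{1+e^{\beta\omega}}\le\frac{24\sqrt{\kappa_N}}{\beta\gamma}.
\]
\end{theorem}

\subsection{Experiments of bounded work}

\begin{definition}[Experiment]
An experiment $\cE$ consists of $r$ probe qubits, known circuits $U_1,\dots,U_q$ on system and probe, and real times $t_1,\dots,t_q$. It starts from $\sigma\otimes|0^r\rangle\langle0^r|$. For $j=1,\dots,q$, it applies $U_j$ and then $e^{-\I t_jH^*}$. Its duration is $\sum_j|t_j|$.
\end{definition}

Negative times are allowed, so out-of-time-order protocols are included. The probe can record measurements and control later interventions. Maximally mixed ancillas do not count towards $r$, since they can be treated as system qubits on which $H$ acts trivially.

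We define work by two energy measurements, as usual~\cite{TLH}. Imagine measuring $H^*$ at the start, running the experiment until just after $U_j$, and measuring $H^*$ again. The experiment is \emph{$(W,\eta)$-bounded}, for $W\ge0$, if for every $j$ the second outcome exceeds the first by more than $W$ with probability at most $\eta$. The learner performs neither measurement.

To simulate $\cE$ with the model $\theta$, put $s_j=-t_j/\beta$ and define
\begin{equation}\label{eq:Psi}
\Psi_0(\theta)=I,\qquad G_j(\theta)=U_j\Psi_{j-1}(\theta),\qquad \Psi_j(\theta)=\tau^\theta_{s_j}(G_j(\theta)).
\end{equation}
Explicitly, $\Psi_q(\theta)=e^{-\I t_qH(\theta)}U_q\cdots e^{-\I t_1H(\theta)}U_1\,e^{\I(t_1+\dots+t_q)H(\theta)}$. The prediction is the state
\[
\sigma^\cE_\theta=\Psi_q(\theta)\bigl(\sigma\otimes|0^r\rangle\langle0^r|\bigr)\Psi_q(\theta)^\dagger ,
\]
which can be prepared from one copy of $\sigma$. Since $H^*$ commutes with $\sigma$, the state $\sigma^\cE_{\theta^*}$ is the true final state of the experiment.

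For training, we append $r$ maximally mixed qubits to each copy. This gives the Gibbs state of $H^*\otimes I$, to which all previous results apply. The \emph{frame rule of $\cE$} picks a uniform entry of the list
\begin{equation}\label{eq:list}
\zeta\,\tau^\theta_{ls_j/d_{s_j}}(G_j(\theta)),\qquad \zeta\in\{1,-\I\},\quad 1\le j\le q,\quad 0\le l\le d_{s_j}.
\end{equation}
Each entry is an initial segment of the simulated experiment.

\begin{theorem}[Prediction of experiments]\label{thm:predict}
Let $\cE$ be drawn from an efficiently samplable distribution over $(W,\eta)$-bounded experiments with $r$ probe qubits, at most $q$ interventions and duration at most $T$. In each round of training, draw $\cE$ afresh and use its frame rule. The output in Proposition~\ref{prop:train}(a) satisfies
\[
\EE_{\widehat\theta}\,\EE_\cE\,\tfrac12\bigl\|\sigma^\cE_{\widehat\theta}-\sigma^\cE_{\theta^*}\bigr\|_1
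\le7\sqrt{q+T/\beta}\;\bigl(2^re^{\beta W}\kappa_N\bigr)^{1/4}+4q\sqrt\eta .
\]
In the setting of Remark~\ref{rem:time}, the time per copy is polynomial in $n,r,m,\beta,T,\log(N/\delta)$ and the total size of the circuits $U_j$.
\end{theorem}

A single experiment is the case of a point mass. The value of $W$ is used only to choose $N$.

\begin{remark}
Suppose $\|[H^*,U_j]\|\le g$ for all $j$. The Leibniz rule gives $\|[H^*,\Psi_j(\theta^*)]\|\le qg$, so the second moment of the work is at most $(qg)^2$. By Markov's inequality we may take $W=4q^2g/\varepsilon$, with $4q\sqrt\eta=\varepsilon$. For fixed $q$ and $\varepsilon$, prediction therefore takes polynomial time whenever $\beta g+r=\cO(\log n)$. Neither $H^*$ nor the $U_j$ need be local.
\end{remark}

\subsection{The exponential cost is necessary}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r\ge0$ be an integer, let $\beta\ge r\log r$ (with $0\log0=0$), and let $1/\beta\le W\le1$. There are two Hamiltonians in a commuting two-local model with $m=2r+1$, and one experiment with $r$ probe qubits, $q=1$ and duration $\pi\beta$, with the following properties. The experiment is $(W,0)$-bounded for both Hamiltonians. Any procedure that produces its final state to expected trace distance at most $1/4$ in both cases uses at least $2^re^{\beta W}/15-2$ copies.
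\end{theorem}

The procedure may use collective measurements and unlimited time. The proof is in Appendix~\ref{app:lower}. The exponent of $2^re^{\beta W}$ in the copy complexity of Theorem~\ref{thm:predict} is thus optimal up to a factor of two.

\section{Efficient Hamiltonian learning without a degree bound}\label{sec:coeff}

In this section every $P_j$ has weight at most $k$, and
\begin{equation}\label{eq:Thetaloc}
\theta^*\in\Theta=\Bigl\{\theta:\ \sum_{j:\,x\in\supp P_j}|\theta_j|\le1\ \text{ for every qubit }x\Bigr\}.
\end{equation}
One may list all strings of weight at most $k$, so no interaction graph has to be known. After rescaling, the class contains bounded-degree, summable long-range and all-to-all mean-field Hamiltonians with bounded total coupling per qubit. It is the quantum counterpart of the bounded-width models of Klivans and Meka~\cite{KM}. Projection onto $\Theta$ is a convex quadratic program.

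\begin{theorem}[Coefficient recovery]\label{thm:coeff}
Assume \eqref{eq:Thetaloc}, and let the frame rule return a uniform nonidentity Pauli string of weight at most $k$. Then, for all $\beta>0$ and $\theta\in\Theta$,
\[
\cR(\theta)\ge\mu\beta^2\|\theta-\theta^*\|_2^2,\qquad \mu^{-1}=n^{\cO(k)}(2+\beta)^{\cO_k(1+\beta)}.
\]
Consequently, $n^{\cO(k)}(2+\beta)^{\cO_k(1+\beta)}/(\beta\varepsilon)^2$ copies give $\EE\|\widehat\theta-\theta^*\|_2^2\le\varepsilon^2$.
\end{theorem}

The proof is in Appendix~\ref{app:coeff}. The powers of $n$ and $1/\varepsilon$ do not depend on $\beta$, so for fixed $k$ the running time stays polynomial up to $\beta=\cO(\log n/\log\log n)$. Compared with the lower bound $e^{\Omega(\beta)}/(\beta\varepsilon)^2$ of Refs.~\cite{HKT,DL}, the dependence on $\varepsilon$ is optimal, and the exponent loses a factor $\log\beta$. On lattices, the algorithms of Refs.~\cite{CAN,Yang,KG} remain better in $n$, as they use only logarithmically many copies.

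\section{Discussion}

At low temperature, fitting scores, predicting dynamics and recovering coefficients have different costs. For a correctly specified Pauli model, the first takes polynomial time. The second has a worst-case cost that is exponential in the thermodynamic resources of the experiment and polynomial in the other parameters. The third can cost $e^{\Omega(\beta)}$, because it amounts to probing every coupling, including those whose excitation takes work of order one.

Our results assume exact equilibrium data and a quantum computer that can simulate the current model. Each prediction consumes a copy of the data. We do not claim that the Gibbs state of $H(\widehat\theta)$ in Theorems~\ref{thm:global}, \ref{thm:spectral} and~\ref{thm:predict} is close to $\sigma$, or that it can be prepared. We have not optimized the polynomial factors. It remains open whether an efficient algorithm attains the first power of $2^re^{\beta W}$, and whether prediction is possible from metastable states.

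\appendix

\section{Dissipation bounds: proof of Theorem~\ref{thm:diss}}\label{app:diss}

We drop the subscript $A$ and put $Q=B^\dagger B+C^2$.

\subsection{The Lindbladian}

In an eigenbasis of $\rho$, with eigenvalues $\lambda_i$, the definitions \eqref{eq:BCM} read
\[
B_{ij}=\frac{2\lambda_i}{\lambda_i+\lambda_j}A_{ij},\qquad
C_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}A_{ij},\qquad
M_{ij}=\frac{2\sqrt{\lambda_i}}{\sqrt{\lambda_i}+\sqrt{\lambda_j}}Q_{ij}.
\]
Hence $C=C^\dagger$, and
\begin{equation}\label{eq:intertwine}
B\sqrt\rho=\sqrt\rho\,C,\qquad C\sqrt\rho=\sqrt\rho\,B^\dagger,\qquad M\sqrt\rho=\sqrt\rho\,M^\dagger,\qquad M+M^\dagger=2Q .
\end{equation}
It follows that $B\rho B^\dagger+C\rho C=\sqrt\rho\,Q\sqrt\rho=\frac12(M\rho+\rho M^\dagger)$. Therefore
\begin{equation}\label{eq:stationary}
\Tr(\rho\,\sL(O))=0\quad\text{for all }O .
\end{equation}
We also have $\sL(I)=0$ and $\sL(O^\dagger)=\sL(O)^\dagger$. Expanding both sides and using $M+M^\dagger=2Q$ gives
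\begin{equation}\label{eq:carre}
\sL(O^\dagger O)-\sL(O^\dagger)O-O^\dagger\sL(O)=\sum_{Y\in\{B,C\}}[Y,O]^\dagger[Y,O].
\end{equation}

\subsection{A sum-of-squares formula}

\begin{lemma}\label{lem:sos}
Define
\begin{align*}
h_0(s)&=\|(\tau^\theta_s-\tau^*_s)(B)\|_\sigma^2+\|(\tau^\theta_s-\tau^*_s)(C)\|_\sigma^2,\\
h_1(s)&=\|\tau^*_s(B)\sqrt\sigma-\sqrt\sigma\,\tau^\theta_s(C)\|_2^2+\|\tau^\theta_s(B)\sqrt\sigma-\sqrt\sigma\,\tau^*_s(C)\|_2^2 .
\end{align*}
Then
\begin{equation}\label{eq:sos}
\D=\frac\pi2\int_\RR\left(\frac{h_0(s)}{\sinh^2\pi s}+\frac{h_1(s)}{\cosh^2\pi s}\right)\ud s .
\end{equation}
\end{lemma}

\begin{proof}
For complex $z$, let
\[
u(z)=\rho^{\I z}\sigma^{-\I z},\qquad \phi(z)=\Tr\bigl(\sigma\,u(z)^{-1}\sL(u(z))\bigr),\qquad h=-2\Re\phi .
\]
The function $\phi$ is a finite combination of exponentials $e^{\I az}$ with real $a$. So $h$ is harmonic and bounded on the strip $0\le\operatorname{Im}z\le\frac12$. We have $u(0)=I$, and $u'(0)$ equals $-\I V$ plus a multiple of $I$. Thus $\phi(0)=0$ and $\phi'(0)=\I\D$, which gives
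\begin{equation}\label{eq:normal}
\lim_{y\downarrow0}h(\I y)/y=2\D .
\end{equation}

\emph{Lower boundary.} For real $s$, the matrix $u=u(s)$ is unitary. Taking $O=u$ in \eqref{eq:carre} and tracing against $\sigma$ yields $h(s)=\sum_Y\|[Y,u]\sqrt\sigma\|_2^2$. Moreover,
\[
\rho^{-\I s}\,[Y,u]\sqrt\sigma\,\sigma^{\I s}=(\tau^\theta_s-\tau^*_s)(Y)\sqrt\sigma .
\]
Hence $h(s)=h_0(s)$.

\emph{Upper boundary.} For $u=u(s+\I/2)$ we have $u^\dagger=\sigma^{1/2+\I s}\rho^{-1/2-\I s}$ and $\sigma u^{-1}=u^\dagger\rho$. Thus $\phi(s+\I/2)=\Tr(\rho\,\sL(u)u^\dagger)$. Take $O=u^\dagger$ in \eqref{eq:carre}, trace against $\rho$, and use \eqref{eq:stationary}. This gives $h(s+\I/2)=\sum_Y\|[Y,u^\dagger]\sqrt\rho\|_2^2$. Moreover,
\[
\sigma^{-\I s}\,[Y,u^\dagger]\sqrt\rho\,\rho^{\I s}=\tau^*_s(Y)\sqrt\sigma-\sqrt\sigma\,\tau^\theta_s\bigl(\rho^{-1/2}Y\rho^{1/2}\bigr).
\]
By \eqref{eq:intertwine}, $\rho^{-1/2}Y\rho^{1/2}$ equals $C$ for $Y=B$ and $B^\dagger$ for $Y=C$. Taking the adjoint in the second case shows that $h(s+\I/2)=h_1(s)$.

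\emph{Poisson formula.} For $0<y<\frac12$, the Poisson formula for the strip states that
\[
h(\I y)=\int_\RR\left(\frac{h_0(s)\sin2\pi y}{\cosh2\pi s-\cos2\pi y}+\frac{h_1(s)\sin2\pi y}{\cosh2\pi s+\cos2\pi y}\right)\ud s .
\]
Divide by $y$ and let $y\downarrow0$. The first denominator is at least $2\sinh^2\pi s$, and $h_0$ is bounded and $\cO(s^2)$ near zero. The second denominator is at least $\cosh2\pi s$ for $y\le\frac14$. Dominated convergence and \eqref{eq:normal} give \eqref{eq:sos}.
\end{proof}

\subsection{The two inequalities}

Inequality~\eqref{eq:dynamic} follows by keeping only the first term of $h_0$ in \eqref{eq:sos}.

For \eqref{eq:static}, let $Z=B\sqrt\sigma-\sqrt\sigma\,C$. For every $s$, unitary invariance gives $\|Z\|_2=\|\tau^*_s(B)\sqrt\sigma-\sqrt\sigma\,\tau^*_s(C)\|_2$. Since $C$ is Hermitian, the triangle inequality gives
\begin{align*}
\|Z\|_2&\le\|(\tau^\theta_s-\tau^*_s)(C)\|_\sigma+\|\tau^*_s(B)\sqrt\sigma-\sqrt\sigma\,\tau^\theta_s(C)\|_2,\\
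\|Z\|_2&\le\|(\tau^\theta_s-\tau^*_s)(B)\|_\sigma+\|\tau^\theta_s(B)\sqrt\sigma-\sqrt\sigma\,\tau^*_s(C)\|_2 .
\end{align*}
Apply $a^2/x+b^2/y\ge(a+b)^2/(x+y)$ to each line. The integrand in \eqref{eq:sos} is then at least $2\|Z\|_2^2/\cosh2\pi s$. Since $\int_\RR\sech(2\pi s)\ud s=\frac12$, we obtain $\D\ge\frac\pi2\|Z\|_2^2$.

Let $X=S_A(\theta)-S_A(\theta^*)$. The score equation for $\sigma$ reads $[A,\sigma]=\frac\I2\{S_A(\theta^*),\sigma\}$, so
\[
Z\sqrt\sigma-\sqrt\sigma Z^\dagger=B\sigma-\sigma B^\dagger=-\tfrac\I2\{X,\sigma\}.
\]
Multiply by $X$, take the trace, and apply Cauchy--Schwarz. This gives $\|X\|_\sigma^2\le2\|X\|_\sigma\|Z\|_2$. Hence $\frac12\|X\|_\sigma^2\le2\|Z\|_2^2\le\frac4\pi\D$. \qed

\section{Drift estimation and convergence}\label{app:train}

\subsection{The measurement}

As in Ref.~\cite{DL}, we sample from linear combinations of unitaries. Say that $O$ has \emph{mass} $a$ if $O=a\,\EE Y$ for a random unitary $Y$ whose circuit we can sample, phases included. Masses add under sums and multiply under products of independent samples. They are unchanged by adjoints and by $\tau^\theta_s$. A mass can be increased by mixing in $\pm I$ with a random sign. The operator $A=\Re U$ has mass $1$.

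Put $\Lambda=\beta m$. Expanding $K$ in Pauli strings shows that $\ad_K$ multiplies mass by at most $2\Lambda$. We use the standard integrals
\[
\sech\frac\nu2=\int_\RR\frac{e^{\I\nu s}}{\cosh\pi s}\ud s,\qquad
\tanh\frac\nu2=\int_0^\infty\frac{2\sin\nu s}{\sinh\pi s}\ud s .
\]
The first shows that $C$ has mass $1$. In the second, write
\[
2\sin(s\ad_K)=\int_{-s}^s\tau^\theta_v\circ\ad_K\ud v\quad(s\le1/\Lambda),\qquad
2\sin(s\ad_K)=-\I(\tau^\theta_s-\tau^\theta_{-s})\quad(s>1/\Lambda).
\]
Thus $\tanh(\ad_K/2)$ multiplies mass by at most
\[
\int_0^{1/\Lambda}\frac{4\Lambda s}{\sinh\pi s}\ud s+\int_{1/\Lambda}^\infty\frac{2\ud s}{\sinh\pi s}
\le\frac4\pi+\frac2\pi\log\coth\frac\pi{2\Lambda}\le2+\log(1+\Lambda).
\]
Replacing $K$ by $K/2$ gives the same bound for $\tanh(\ad_K/4)$.

With $\ell_0=3+\log(1+\Lambda)$, the operators $B$, $Q$ and $M$ therefore have masses $\ell_0$, $1+\ell_0^2$ and $\ell_0(1+\ell_0^2)$. So $\sL_A(P_j)$ has mass $(1+\ell_0)(1+\ell_0^2)\le\ell$, and we can write $\sL_A(P_j)=\ell\,\EE Y$. The Hadamard test for a sampled $Y$ returns $y\in\{\pm1\}$ with conditional mean $\Re\Tr(\sigma Y)$. Since $\sL_A(P_j)$ is Hermitian, $y$ has the mean required by the algorithm.

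Each $Y$ contains at most two factors $U^{\pm1}$ and a bounded number of Pauli strings and evolutions under $H(\theta)$. The kernels above have exponential tails. Except with probability $\delta/(2N)$, every evolution in a given round lasts at most $1+\cO(\beta\log(2N/\delta))$. We discard longer ones and simulate the rest of the round to error $\delta/(2N)$. Evolution under a known $H(\theta)$ for time $t$, to error $\delta'$, costs $\poly(n,m,|t|,\log(1/\delta'))$ gates~\cite{BCCKS}. Evolutions inside $U$ are treated in the same way. Coupling the exact and simulated runs round by round proves Remark~\ref{rem:time}.

\subsection{Proof of Proposition~\ref{prop:train}}

The vector $-m\ell y\,e_j$ has norm $m\ell$, and its mean given $\theta_t$ is $\EE_UF_{\Re U}(\theta_t)$. Projection onto $\Theta$ does not increase the distance to $\theta^*$. By \eqref{eq:D}, the numbers $a_t=\EE\|\theta_t-\theta^*\|_2^2$ therefore satisfy
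\begin{equation}\label{eq:sgd}
a_{t+1}\le a_t-\frac{2\alpha_t}\beta\,\EE\,\cR(\theta_t)+\alpha_t^2m^2\ell^2 .
\end{equation}
For (a), sum \eqref{eq:sgd} over $t$ and use $a_1\le m$. With $\alpha=1/(\ell\sqrt{mN})$,
\[
\frac1N\sum_{t=1}^N\EE\,\cR(\theta_t)\le\frac\beta2\left(\frac m{\alpha N}+\alpha m^2\ell^2\right)=\kappa_N .
\]
For (b), put $c=(m\ell)^2/(\mu\beta)^2$. Then \eqref{eq:sgd} gives $a_{t+1}\le\frac{t-1}{t+1}a_t+\frac c{(t+1)^2}$. Hence $a_2\le c/4$, and induction gives $a_t\le c/t$ for $t\ge2$. \qed

\section{Prediction of dynamics}\label{app:predict}

\subsection{Proof of Lemma~\ref{lem:prop}}

Consider the curve $X(v)=\tau^*_{-v}\tau^\theta_v(B_A)$. Since $\tau^\theta_v(B_A)=B_{\tau^\theta_v(A)}$ and $\|\cdot\|_\sigma$ is invariant under $\tau^*$,
\[
\|X(v+v')-X(v)\|_\sigma=\bigl\|(\tau^\theta_{v'}-\tau^*_{v'})\bigl(B_{\tau^\theta_v(A)}\bigr)\bigr\|_\sigma .
\]
Let $v_l=ls/d_s$, and let $\mathcal I$ be any interval of length $\frac12$ that contains $v_l$. By \eqref{eq:dynamic},
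\[
2\int_{\mathcal I}\|X(v)-X(v_l)\|_\sigma^2\ud v\le\frac4\pi\sinh^2\!\Bigl(\frac\pi2\Bigr)\D_{A_l}\le9\,\D_{A_l}.
\]
So $X(v_l)$ is within $3\sqrt{\D_{A_l}}$ of the average of $X$ over $\mathcal I$. Consecutive points $v_{l-1},v_l$ lie in a common such interval. Summing over $l$ gives
\begin{equation}\label{eq:chain}
\|(\tau^\theta_s-\tau^*_s)(B_A)\|_\sigma=\|X(s)-X(0)\|_\sigma
\le3\sum_{l=1}^{d_s}\Bigl(\sqrt{\D_{A_{l-1}}}+\sqrt{\D_{A_l}}\Bigr)\le6\,\Sigma(A,s)-3\sqrt{\D_A}.
\end{equation}
By \eqref{eq:static}, $\|B_A(\theta)-B_A(\theta^*)\|_\sigma=\frac12\|S_A(\theta)-S_A(\theta^*)\|_\sigma\le\sqrt{\D_A}$. Adding this to \eqref{eq:chain} proves \eqref{eq:prop1}.

For \eqref{eq:prop2}, let $Y=(\tau^\theta_s-\tau^*_s)(B_A)$. Since $A=\Re B_A$, we have $(\tau^\theta_s-\tau^*_s)(A)=\Re Y$. Let $p_i$ be the eigenvalues of $\sigma$. The condition $E_i-E_j\le W$ means $p_j\le e^{\beta W}p_i$, so
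\[
\|\PW(Y^\dagger\sqrt\sigma)\|_2^2=\sum_{E_i-E_j\le W}|Y_{ji}|^2p_j\le e^{\beta W}\sum_{i,j}|Y_{ji}|^2p_i=e^{\beta W}\|Y\|_\sigma^2 .
\]
Also $\|\PW(Y\sqrt\sigma)\|_2\le\|Y\|_\sigma$. Averaging these two bounds and using \eqref{eq:chain} proves \eqref{eq:prop2}. \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}

Let $f_\omega(x)=e^{-(x-\omega)^2/(2\gamma^2)}=\EE_te^{\I t(x-\omega)}$, so that $\cS_\theta(O,\omega)=\Tr(\sigma O f_\omega(\ad_{H(\theta)})(A))$. We have
\[
A=\tfrac12(1+e^{\ad_K})(B_A),\qquad e^{\beta x}f_\omega(x)=e^{\beta\omega+\beta^2\gamma^2/2}f_{\omega+\beta\gamma^2}(x).
\]
Consequently,
\[
\cS_\theta(O,\omega)=\EE_t\,c_\omega(t)\Tr\bigl(\sigma O\,\tau^\theta_{t/\beta}(B_A(\theta))\bigr),\qquad
c_\omega(t)=\tfrac12e^{-\I\omega t}\Bigl(1+e^{\beta\omega+\beta^2\gamma^2/2-\I\beta\gamma^2t}\Bigr).
\]
The factor $c_\omega$ does not depend on $\theta$, and $|c_\omega|\le1+e^{\beta\omega}$ because $\beta\gamma\le1$. Also $|\Tr(\sigma OX)|\le\|O\|\,\|X\|_\sigma$ for every $X$. By \eqref{eq:prop1}, for fixed $\theta$ the supremum in the theorem is at most
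\[
6\,\EE_s\Sigma(A,s)=6\,\EE_{s,l}\Bigl[(d_s+1)\sqrt{\D_{A_l}}\Bigr]
\le6\sqrt{\EE(2+2|s|)^2}\,\sqrt{\cR(\theta)}\le\frac{24}{\beta\gamma}\sqrt{\cR(\theta)} .
\]
Jensen's inequality and Proposition~\ref{prop:train}(a) finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:predict}}

Lemma~\ref{lem:prop} controls only the low-work part of the error. We therefore follow the overlap of the simulated state with the true one, which is almost entirely of low work. Unitarity then controls the rest.

Fix $\cE$ and $\theta$. Put $L=q+T/\beta$ and $\chi=2^re^{\beta W}$, and let $\cR_\cE(\theta)$ be the risk of the frame rule of $\cE$. We write the proof for exactly $q$ interventions; the bound is increasing in $q$. Let $\Omega=\sqrt\sigma\otimes|0^r\rangle\langle0^r|$, and define
\[
x_j=\Psi_j(\theta)\,\Omega,\qquad y_j=\Psi_j(\theta^*)\,\Omega,\qquad \epsilon_j=\|x_j-y_j\|_2 .
\]
The matrices $x_j$ and $y_j$ have Hilbert--Schmidt norm one, and $x_0=y_0$.

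\emph{The work condition.} The unitary $\Psi_j(\theta^*)$ differs from the physical propagator up to $U_j$ only by exponentials of $\I H^*$ on the left and right. These do not change the moduli of entries in an eigenbasis of $H^*$. So $\|(1-\PW)y_j\|_2^2$ is the probability that the work at stage $j$ exceeds $W$, and
\begin{equation}\label{eq:tail}
\|(1-\PW)y_j\|_2\le\sqrt\eta .
\end{equation}

\emph{The error made in one interval.} Since $\tau^*_s(\Omega)=\Omega$, the recursion \eqref{eq:Psi} gives
\begin{equation}\label{eq:recursion}
y_j=\tau^*_{s_j}(U_jy_{j-1}),\qquad x_j=\tau^*_{s_j}(U_jx_{j-1})+z_j,\qquad
z_j=(\tau^\theta_{s_j}-\tau^*_{s_j})(G_j(\theta))\,\Omega .
\end{equation}
Let $\widetilde\sigma=\sigma\otimes2^{-r}I$ and $\Pi=I\otimes|0^r\rangle\langle0^r|$. Then $\Omega=2^{r/2}\sqrt{\widetilde\sigma}\,\Pi$, and right multiplication by $\Pi$ is a contraction that commutes with $\PW$. Write $G_j=\Re G_j+\I\Re(-\I G_j)$, and apply \eqref{eq:prop2} for $\widetilde\sigma$ to both parts. This gives
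\[
\|\PW z_j\|_2\le6\sqrt\chi\sum_{\zeta\in\{1,-\I\}}\Sigma\bigl(\Re(\zeta G_j),s_j\bigr).
\]
Summed over $j$, the right side has one term for each entry of the list \eqref{eq:list}. There are $\sum_j2(d_{s_j}+1)\le4L$ entries. By Cauchy--Schwarz,
\begin{equation}\label{eq:Delta}
\Delta:=\sum_{j=1}^q\|\PW z_j\|_2\le24L\sqrt{\chi\,\cR_\cE(\theta)} .
\end{equation}

\emph{Accumulation.} The map $X\mapsto\tau^*_{s_j}(U_jX)$ preserves the Hilbert--Schmidt inner product. So \eqref{eq:recursion} implies
\[
\langle y_j,x_j\rangle=\langle y_{j-1},x_{j-1}\rangle+\langle y_j,z_j\rangle,\qquad \|z_j\|_2\le\epsilon_j+\epsilon_{j-1}.
\]
Let $\epsilon=\max_j\epsilon_j$. By \eqref{eq:tail}, $|\langle y_j,z_j\rangle|\le\|\PW z_j\|_2+2\sqrt\eta\,\epsilon$. Since $\epsilon_j^2=2\Re(1-\langle y_j,x_j\rangle)$, we obtain
\[
\epsilon^2\le2\Delta+4q\sqrt\eta\,\epsilon,\qquad\text{and hence}\qquad \epsilon\le\sqrt{2\Delta}+4q\sqrt\eta .
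\]
Finally, $\sigma^\cE_\theta=x_qx_q^\dagger$ and $\sigma^\cE_{\theta^*}=y_qy_q^\dagger$, so their trace distance is at most $\epsilon_q$. With \eqref{eq:Delta},
\[
\tfrac12\|\sigma^\cE_\theta-\sigma^\cE_{\theta^*}\|_1\le7\sqrt L\,\bigl(\chi\,\cR_\cE(\theta)\bigr)^{1/4}+4q\sqrt\eta .
\]
The risk of the rule used in training is $\EE_\cE\cR_\cE$. Average over $\cE$ and $\widehat\theta$, and apply Jensen's inequality and Proposition~\ref{prop:train}(a).

Every unitary in \eqref{eq:list} uses each $U_j$ at most once and evolves under $H(\theta)$ for total time at most $2T$. This gives the stated running time. \qed

\section{Coefficient recovery: proof of Theorem~\ref{thm:coeff}}\label{app:coeff}

The dissipation controls $[V,U]$ only after the high frequencies of $U$ have been removed. Frequency cutoffs of this kind are standard in Hamiltonian learning~\cite{AAKS,CAN}. Here we bound the cutoff error by half of the quantity being estimated, which lets the cutoff be independent of $n$ and $\varepsilon$.

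Write $V=\sum_Pv_PP$. For Pauli strings $R$ and $P$, write $R\subseteq P$ if $P$ agrees with $R$ on $\supp R$, and let $P/R$ be the product of the remaining factors of $P$. Let $|R|$ denote the weight of $R$. Define
\[
V^{(R)}=\sum_{P\supseteq R}v_P\,(P/R),\qquad \mathfrak n=\max_{1\le|R|\le k}\|V^{(R)}\|_\sigma .
\]
Let $\delta_a$ run over the commutators with the $3n$ single-qubit Pauli matrices. For a word $\mathbf a=(a_1,\dots,a_p)$, with repetitions allowed, put $\delta_{\mathbf a}=\delta_{a_1}\cdots\delta_{a_p}$. Define the seminorm
\[
\|O\|_\loc=\sum_{1\le|\mathbf a|\le k}\|\delta_{\mathbf a}(O)\| .
\]
Below, $U$ ranges over the Pauli strings of weight at most $k$. There are at most $(4n)^k$ of them.

\subsection{Commutators and coefficients}

\begin{lemma}\label{lem:algebra}
For every matrix $O$,
\[
\beta\|\theta-\theta^*\|_\infty\le(4n)^k\,\mathfrak n,\qquad
\mathfrak n\le\max_U\|[V,U]\|_\sigma,\qquad
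\|[V,O]\|_\sigma\le\|O\|_\loc\,\mathfrak n .
\]
\end{lemma}

\begin{proof}
Inclusion--exclusion gives $v_RI=\sum_{P\supseteq R,\,|P|\le k}(-1)^{|P|-|R|}(P/R)V^{(P)}$, which implies the first bound.

Let $U$ be uniform among the Pauli strings supported within $\supp R$, where $R\ne I$. Averaging over conjugation by $U$ takes the normalized partial trace over $\supp R$. So $\EE_UURVU=V^{(R)}$ and $\EE_UURU=0$. Hence $V^{(R)}=\EE_UUR[V,U]$, which implies the second bound.

Left multiplication by a single-qubit Pauli matrix is the sum of its commutator and right multiplication by it. These maps commute for distinct qubits. Expanding over the factors of $P$ gives $PO=\sum_{R\subseteq P}\delta_R(O)(P/R)$, where $\delta_R$ is the product of the commutators with the factors of $R$. Thus $[V,O]=\sum_{R\ne I}\delta_R(O)V^{(R)}$, which implies the third bound.
\end{proof}

\subsection{Growth of multiple commutators}

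The next estimate is a summed Lieb--Robinson bound for multiple commutators; compare Ref.~\cite{BP}.

\begin{lemma}\label{lem:LR}
Let $c=k(12k)^k$. For $\theta$ in the set \eqref{eq:Thetaloc},
\[
\|\tau^\theta_s(O)\|_\loc\le e^{c\beta|s|}\|O\|_\loc,\qquad
\|\tau^\theta_s(U)-U\|_\loc\le2k\bigl(e^{c\beta|s|}-1\bigr).
\]
\end{lemma}

\begin{proof}
It suffices to treat $s\ge0$. Put $O_s=\tau^\theta_s(O)$. For a word of length $p$, the Leibniz rule gives
\[
\frac{\mathrm d}{\mathrm ds}\delta_{\mathbf a}(O_s)=\I\sum_{J\subseteq\{1,\dots,p\}}\bigl[\delta_{\mathbf a_J}(K),\delta_{\mathbf a_{J^c}}(O_s)\bigr],
\]
where subwords keep their order. The term $J=\emptyset$ generates a unitary conjugation. By variation of constants,
\[
\|\delta_{\mathbf a}(O_s)\|\le\|\delta_{\mathbf a}(O)\|+\int_0^s\sum_{J\ne\emptyset}\bigl\|\bigl[\delta_{\mathbf a_J}(K),\delta_{\mathbf a_{J^c}}(O_v)\bigr]\bigr\|\ud v .
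\]
For each $j$, at most $(3k)^{|J|}$ words $\mathbf a_J$ give $\delta_{\mathbf a_J}(P_j)\ne0$. Each nonzero value is $2^{|J|}$ times a phase times a Pauli string $P'$ supported within $\supp P_j$. For any $X$, the norm $\|[P',X]\|$ is at most the sum of $\|\delta_a(X)\|$ over the letters $a$ on $\supp P_j$. Summing over $j$ with \eqref{eq:Thetaloc} gives
\[
\sum_{\mathbf a_J}\|[\delta_{\mathbf a_J}(K),X]\|\le\beta(6k)^k\sum_a\|\delta_a(X)\| .
\]
Take $X=\delta_{\mathbf a_{J^c}}(O_v)$. The word $(a,\mathbf a_{J^c})$ has length between $1$ and $k$, and there are at most $k2^k$ pairs $(p,J)$. Summing over all words yields
\[
\|O_s\|_\loc\le\|O\|_\loc+c\beta\int_0^s\|O_v\|_\loc\ud v .
\]
Gr\"onwall's inequality proves the first claim.

The commutator $[K,U]$ is a combination of Pauli strings of weight at most $2k$, with absolute coefficient sum at most $2k\beta$. Each such string has seminorm at most $c$. Integrating the first claim for $O=[K,U]$ gives the second.
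\end{proof}

\subsection{A frequency filter}

Define the entire function
\[
\varphi(z)=\frac1{2\pi}\int_\RR e^{1-\cosh(\nu/2)}e^{-\I\nu z}\ud\nu .
\]
It has integral $1$ over the real line. For $z=x+\I y$, move the contour to $\operatorname{Im}\nu=-2\operatorname{sgn}x$. Since $\cos1>\frac12$,
\begin{equation}\label{eq:phi}
|\varphi(z)|+|\varphi'(z)|\le e^{-2|x|}\int_\RR(3+|\nu|)\,e^{|\nu y|-\frac12\cosh(\nu/2)}\ud\nu
\le e^{-2|x|}(2+|y|)^{\cO(1+|y|)}.
\end{equation}
The last step follows by substituting $e^{|\nu|/2}$ as the variable and bounding a Gamma integral.

Let $b=c'\max(1,\beta)$, where $c'\ge c$ depends only on $k$, and put $f(s)=b\,\varphi(bs)$. Define the filtered operator $\widetilde U=\int_\RR f(s)\tau^\theta_s(U)\ud s$. By Lemma~\ref{lem:LR} and convexity of the exponential,
\begin{equation}\label{eq:half}
\|\widetilde U-U\|_\loc\le2k\int_\RR|\varphi(x)|\bigl(e^{c\beta|x|/b}-1\bigr)\ud x
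\le\frac{2kc}{c'}\int_\RR|\varphi(x)|e^{|x|}\ud x\le\frac12 ,
\end{equation}
once $c'$ is large enough.

Multiplying the Fourier transform of $f$ by $e^\nu$ replaces $f(s)$ by $f(s+\I)$. Since $U=\frac12(1+e^{\ad_K})(B_U)$, it follows that
\[
\widetilde U=\int_\RR g(s)\,\tau^\theta_s(B_U)\ud s,\qquad g(s)=\tfrac12\bigl(f(s)+f(s+\I)\bigr).
\]
By \eqref{eq:phi}, $|g(s)|+|g'(s)|\le b^{\cO(b)}e^{-4|s|}$. Let $\Xi(s)=(\tau^\theta_s-\tau^*_s)(B_U)$. Then $\Xi'(s)=\I[V,\tau^\theta_s(B_U)]+\I[K_*,\Xi(s)]$, and integration by parts gives
\[
\I[V,\widetilde U]=-\int_\RR\bigl(g'(s)\,\Xi(s)+\I g(s)[K_*,\Xi(s)]\bigr)\ud s .
\]
The operator $K_*$ commutes with $\sigma$ and has norm at most $\beta n$, so $\|[K_*,\Xi]\|_\sigma\le2\beta n\|\Xi\|_\sigma$. Cauchy--Schwarz and \eqref{eq:dynamic} now yield
\begin{equation}\label{eq:filtered}
\|[V,\widetilde U]\|_\sigma\le\left(\int_\RR\bigl(|g'|+2\beta n|g|\bigr)^2\sinh^2(\pi s)\ud s\right)^{1/2}\sqrt{\D_U}\le n\,b^{\cO(b)}\sqrt{\D_U}.
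\end{equation}

\subsection{Completion of the proof}

Lemma~\ref{lem:algebra}, \eqref{eq:half} and \eqref{eq:filtered} give
\[
\mathfrak n\le\max_U\Bigl(\|[V,\widetilde U]\|_\sigma+\|[V,U-\widetilde U]\|_\sigma\Bigr)\le n\,b^{\cO(b)}\max_U\sqrt{\D_U}+\frac{\mathfrak n}2 .
\]
The last term can be absorbed into the left side. All dissipations are nonnegative, so $\max_U\D_U\le(4n)^k\cR(\theta)$. Using $m\le(4n)^k$ and the first bound of Lemma~\ref{lem:algebra},
\[
\beta^2\|\theta-\theta^*\|_2^2\le(4n)^{3k}\,\mathfrak n^2\le(4n)^{4k+2}\,b^{\cO(b)}\,\cR(\theta).
\]
This is the first claim of the theorem, with a value of $\mu$ that depends only on $n$, $k$ and $\beta$. Proposition~\ref{prop:train}(b) gives the second. \qed

\section{Information-theoretic lower bound: proof of Theorem~\ref{thm:lower}}\label{app:lower}

The system has qubits $0,1,\dots,r$. Let $\Pi_j$ project qubit $j$ onto $|1\rangle$, and consider
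\[
H_E=E\,\Pi_0+\frac1r\sum_{j=1}^r\Pi_0\Pi_j,\qquad E\in\{W,\ W-1/\beta\}.
\]
The sum is absent when $r=0$. Up to a multiple of the identity, $H_E$ is a combination of $Z_0$, $Z_j$ and $Z_0Z_j$ with coefficients in $[-1,1]$.

Conditioning on qubit $0$ writes the Gibbs state as $(1-p_E)\sigma_0+p_E\sigma_1$. Here $\sigma_0=|0\rangle\langle0|\otimes2^{-r}I$, and $\sigma_1$ does not depend on $E$. For $r\ge1$, the assumption on $\beta$ gives $(1+e^{-\beta/r})^r\le e$. In all cases,
\[
p_E\le e\cdot2^{-r}e^{-\beta E}\le p:=e^2\,2^{-r}e^{-\beta W}.
\]
So the two Gibbs states are at trace distance at most $p$, and their $N$-fold tensor powers are at trace distance at most $Np$.

The intervention applies a Hadamard gate to qubit $0$. Then, controlled on that qubit, it swaps qubits $1,\dots,r$ with the probe. Afterwards the energy is $0$ or $E$, and the initial energy is nonnegative. Hence the experiment is $(W,0)$-bounded.

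After evolution for time $\pi\beta$, an input $|0,x,0^r\rangle$ has become
\[
\frac1{\sqrt2}\Bigl(|0,x,0^r\rangle+e^{-\I\pi\beta E}|1,0^r,x\rangle\Bigr).
\]
The two values of $E$ give opposite relative phases, so the two images of $\sigma_0$ have orthogonal supports. The true final states are therefore at trace distance at least $1-2p$.

Any procedure, with its internal randomness averaged, is a channel on the $N$ copies. By convexity, its output is within $1/4$ of the true final state in each case. Channels do not increase trace distance, so $Np\ge\frac12-2p$. Thus
\[
N\ge\frac1{2p}-2\ge\frac{2^re^{\beta W}}{15}-2 ,
\]
as claimed. \qed

\end{document}
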